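# Selective Factor Extraction with Heavy-Tailed Noise and Arbitrary Designs

Claude

*Autonomous unpublished manuscript*

**Abstract.** This paper studies joint rank reduction and variable selection when the noise has only $k>2$ moments and nothing is assumed about the design. The oracle inequalities for selective reduced rank regression, established by She (2017) for Gaussian and sub-Gaussian noise, are extended to this setting. A tail-adjusted information criterion adapts to unknown rank and sparsity, and averaging two of its fits gives leading constant one. For independent noise entries with polynomial or sub-Weibull tails, the remainder is the worst-case minimax rate for all values of the dimensions, rank and sparsity. When only the rows of the noise are independent, the rate is different. It is determined up to constants when the dimension grows polynomially, and up to a logarithm in general.

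## 1 Introduction

Consider a response matrix $Y\in\mathbb R^{n\times m}$ and a design $X\in\mathbb R^{n\times p}$ of rank $q\ge1$. A coefficient matrix with rank $r$ and $J$ nonzero rows explains the responses through $r$ factors built from $J$ predictors. Improving on Bunea et al. (2012), She (2017) proved oracle inequalities for estimating such a matrix, with a remainder as small as
$$\sigma^2\{(J\wedge q+m-r)r+J\log(ep/J)\}.\tag{1}$$
Minimax lower bounds are given by She and Tran (2019) and Ma et al. (2020). The bound (1) holds for every design, but it requires sub-Gaussian noise.

Work on heavier tails usually restricts the design instead. Tan et al. (2023) analyze a Huber-type sparse reduced rank estimator under a restricted eigenvalue condition with bounded predictors. Li and Neykov (2026) treat low-rank trace regression with Gaussian designs. Comminges et al. (2021) determine the minimax rates for $X=I$ and $m=1$, and show that heavy tails then have an unavoidable cost. To our knowledge, the counterpart of (1) for heavy tails and arbitrary designs has not been found.

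We make three contributions. First, we extend the oracle inequalities of She (2017) to noise with slightly more than two moments, allowing arbitrary dependence among the responses. In the group $\ell_1$ case the new bound is stronger even for Gaussian noise. Second, we give an information criterion whose remainder we show to be optimal for independent noise entries in every regime, including $\log p\gg\log q$. Third, we show that dependence within the rows of the noise changes the minimax rate by polynomial factors. The main tools are a Chevet-type inequality for heavy-tailed rows and a bound for the leading singular values of projected noise.

For a matrix $A$, let $\|A\|_F$ and $\|A\|_2$ be its Frobenius and spectral norms, and $r(A)$ its rank. Let $\|A\|_{(r)}^2$ be the sum of its $r$ largest squared singular values and $\|A\|_{2,1}$ the sum of its row norms. We write $\mathcal J(A)$ for the set of its nonzero rows and $J(A)=|\mathcal J(A)|$. Constants $C,c$, and those implicit in $\lesssim$ and $\asymp$, depend only on the tail index $k$ or $\alpha$ unless stated otherwise.

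## 2 Rank Reduction and Variable Selection under Heavy Tails

### 2.1 The noise model

Let
$$Y=M+E,\qquad E=\sigma\Lambda\Xi\Gamma .$$
The mean $M$ is arbitrary, and the loss is $L(B)=\|XB-M\|_F^2$. The matrices $\Lambda\in\mathbb R^{n\times N}$ and $\Gamma\in\mathbb R^{m\times m}$ are nonrandom, possibly unknown, and have spectral norm at most one. The random matrix $\Xi\in\mathbb R^{N\times m}$ satisfies one of two conditions.

**(N1)** The rows $\xi_i$ are independent and centered, and for some $k>2$, $\mathbb E|\langle\xi_i,v\rangle|^k\le1$ for every unit vector $v$. We then put $g(x)=x^{2/k}$.

**(N2)** The entries $\xi_{il}$ are independent and centered, and $\mathbb P\{\xi_{il}^2>g(x)\}\le1/x$ for $x\ge1$. Here either $g(x)=x^{2/k}$ with $k>2$, or $g(x)=\log^{2/\alpha}(ex)$ with $0<\alpha\le2$.

Condition (N1) covers, for example, multivariate $t$ errors with more than $k$ degrees of freedom. Condition (N2) with $\alpha=2$ covers Gaussian errors. The rates involve
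$$\Psi(t,u)=t\,g(u/t),\qquad 0<t\le u,$$
which can be read as the total size of the $t$ largest among $u$ squared errors.

### 2.2 Oracle inequalities

Fix $1\le r\le q\wedge m$ and let $\kappa=g(q)\log(ep)/\log(eq)$. Define
$$\begin{aligned}&\lambda_0^2=r\kappa,&&D_r=m\Psi(r,q)&&\text{under (N1)},\\ &\lambda_0^2=r+\kappa,&&D_r=rm+\Psi(r,qm)&&\text{under (N2)}.\end{aligned}$$

**Theorem 1.** *Assume (N1) or (N2). Let $\lambda=A\sigma\lambda_0$ with $A$ a sufficiently large constant, and let $B$ be any matrix with $r(B)\le r$.*

*(i) If $\hat B$ minimizes $\|Y-XB'\|_F^2+\lambda^2J(B')$ subject to $r(B')\le r$, then*
$$\mathbb EL(\hat B)\lesssim L(B)+\lambda^2J(B)+\sigma^2D_r .$$

*(ii) Let $\rho$ be an upper bound on the Euclidean norms of the columns of $X$. Suppose that for $\mathcal J=\mathcal J(B)$ and all $\Delta\in\mathbb R^{p\times m}$,*
$$(1+\vartheta)\rho\|\Delta_{\mathcal J}\|_{2,1}\le K|\mathcal J|^{1/2}\|X\Delta\|_F+\rho\|\Delta_{\mathcal J^c}\|_{2,1},\tag{2}$$
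*where $\vartheta>0$ and $A$ may depend on $\vartheta$. If $\hat B$ minimizes $\|Y-XB'\|_F^2+\lambda\rho\|B'\|_{2,1}$ subject to $r(B')\le r$, then*
$$\mathbb EL(\hat B)\lesssim L(B)+K^2\lambda^2J(B)+\sigma^2D_r .$$

For Gaussian noise, $\lambda_0^2=r+\log(ep)$ and $D_r\lesssim r(m-r)+r\lambda_0^2$. Part (i) then agrees with Theorem 1(i) of She (2017) whenever $J(B)\ge r$. Part (ii) of that theorem takes $\rho=\|X\|_2$. Using the largest column norm instead multiplies $K^2$ in (2) by $\rho^2/\|X\|_2^2$, which is at most $q/p$ when the columns have equal norms.

A penalty linear in $J$ is wasteful under heavy tails, because the $J$th largest error is much smaller than the largest. The next section removes this loss.

## 3 Parameter Tuning and Minimax Optimality

### 3.1 A tail-adjusted information criterion

Call $(J,r)$ admissible if $1\le J\le p$ and $1\le r\le J\wedge q\wedge m$. Put $d=J\wedge q$ and $H=J\log(ep/J)$, and let $s_r\in(0,qr]$ be the unique solution of
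$$s_r\log(eqr/s_r)=H\wedge qr .$$
Since $H\wedge q\ge d\log(eq/d)$, we have $s_1\ge d$. The proposed complexity is
$$P(J,r)=\begin{cases}m\Psi(r,q)+r\Psi(s_1,q)&\text{under (N1)},\\ r(m+d)+\Psi(r,qm)+\Psi(s_r,qr)&\text{under (N2)}.\end{cases}\tag{3}$$
Set $P(B)=0$ if $XB=0$. Otherwise, let $P(B)$ be the smallest $P(J,r)$ over admissible pairs with $J\ge J(B)$ and $r\ge r(XB)$. Finally, let $G=mg(q)$ under (N1) and $G=g(qm)$ under (N2). Then $G\lesssim P(B)$ whenever $XB\ne0$.

**Theorem 2.** *Assume (N1) or (N2), and let $A$ be a sufficiently large constant. Let*
$$\begin{aligned}\hat B&\in\arg\min_B\ \|Y-XB\|_F^2+A\sigma^2P(B),\\ \tilde B&\in\arg\min_B\ \|(4Y-X\hat B)/3-XB\|_F^2+(4A/3)\sigma^2P(B).\end{aligned}$$
*For every $X$ and $M$,*
$$\mathbb EL(\hat B)\le\inf_B\{2L(B)+CA\sigma^2P(B)\}+C\sigma^2G,$$
$$\mathbb EL\{(\hat B+\tilde B)/2\}\le\inf_B\{L(B)+CA\sigma^2P(B)\}+C\sigma^2G .$$

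The two-step average follows the star and greedy aggregation ideas of Audibert (2007) and Dai et al. (2012).

When $\alpha=2$, (3) is of order $r(m+d)+H\wedge qr$, which is at most of the order of (1). The table compares the rates for $p\le q^C$ and $J\le q^{1-c}$, where $s_1\asymp s_r\asymp J$.

| Noise | Order of $P(J,r)$ |
|---|---|
| Sub-Gaussian entries | $r(m+J)+J\log(ep/J)$ |
| Independent entries, $k$ moments | $r(m+J)+r(qm/r)^{2/k}+J(qr/J)^{2/k}$ |
| Independent rows, $k$ moments | $rm(q/r)^{2/k}+rJ(q/J)^{2/k}$ |

With independent entries, the cost of the tails is added to the degrees of freedom. It can be negligible: if $k\ge4$ and $q\lesssim m$, then $P(J,r)\asymp rm$ for every $p$. With dependent responses, the cost multiplies the degrees of freedom.

### 3.2 Minimax lower bounds

**Theorem 3.** *Let $q\le n\wedge p$ and let $(J,r)$ be admissible. There are a design of rank $q$ and a noise law satisfying (N2) such that every estimator $\hat M$, even one that knows this law, has*
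$$\sup_{B:\,J(B)\le J,\ r(B)\le r}\mathbb E_{M=XB}\|\hat M-XB\|_F^2\gtrsim\sigma^2P(J,r).$$
*The same holds under (N1) with $P(J,r)$ replaced by $m\Psi(r,q)+r\Psi(d,q)+\Psi(s_1,q)$.*

Under (N2), Theorems 2 and 3 match for all parameter values. In particular, no robust loss improves on the rate of penalized least squares uniformly over designs. For $X=I$ and $m=1$ we recover the rate $\Psi(J,p)$ of Comminges et al. (2021). When $\log p\gg\log q$, the number $s_r$ can far exceed $J$, because a single predictor can then fit many large errors at once.

Under (N1), the two bounds differ by a factor of order at most
$$r\wedge(s_1/d)^{1-2/k}\le r\wedge\log^{1-2/k}(ep/J).$$
They match if $r$ is bounded, if $J\ge q$, or if $\log(ep/J)\lesssim\log(eq/J)$. In the last case the definition of $s_1$ gives $s_1/J\lesssim1+\log(s_1/J)$, so $s_1\lesssim J$. All rows of the table are therefore minimax rates.

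## 4 Discussion

The penalties require a bound on the tails, and this cannot be avoided. Take $X=I_p$, $m=1$ and $J=\lceil p^{1/2}\rceil$. The random vector constructed in Section A.3 can be read as noise with $k$ moments or as a noiseless $J$-sparse signal. The errors of any estimator under the two readings add up to at least $c\,p^{1/2+1/k}$. This exceeds the sum of the two remainders, which is of order $p^{2/k}+p^{1/2}\log p$.

We have not closed the remaining logarithmic gap under (N1). As in She (2017), the statistical results concern global minimizers, and we make no claim about computing them in polynomial time.

## Appendix A. Proofs of Theorems

We take $\sigma=1$ and choose all optimizers measurably. Let $\Pi_X$ project onto the column space of $X$, and $\Pi_{\mathcal J}$ onto the span of the columns indexed by $\mathcal J$. Put $\gamma=2/k$ for polynomial $g$ and $\gamma=1/2$ for logarithmic $g$, and let $\beta=1/\gamma-1$. For $1\le x\le y$,
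$$\frac{g(x)}{\log(ex)}\lesssim\frac{g(y)}{\log(ey)},\qquad g(y)\lesssim(y/x)^\gamma g(x).\tag{4}$$
In particular, $\Psi(t,u)\lesssim\Psi(t',u)$ for $t\le t'$.

### A.1 Proof of Theorem 1

Both upper bounds rest on the following maximal inequality.

**Lemma 1.** *Let $X$ be any nonrandom matrix with $p$ columns and rank at most $q$, and let $Z(J,r)=\max_{|\mathcal J|=J}\|\Pi_{\mathcal J}E\|_{(r)}$. Under (N1) or (N2), there is a random variable $W\ge0$ with $\mathbb EW\lesssim G$ such that, for all admissible pairs,*
$$Z(J,r)^2\le C_1P(J,r)+W .$$

We first check that $P(J,r')\lesssim\lambda_0^2J+D_r$ for admissible pairs with $r'\le2r$. We have $\Psi(r',u)\lesssim\Psi(r,u)$. If $s_{r'}<r'$, then $\Psi(s_{r'},qr')\lesssim\Psi(r',qm)$. If $s_{r'}\ge r'$, then $qr'/s_{r'}\le q$, and (4) gives
$$\Psi(s_{r'},qr')\lesssim Hg(q)/\log(eq)\le\kappa J.$$
Since $s_1\ge1$, this also gives $\Psi(s_1,q)\lesssim\kappa J$. The claim follows under both conditions.

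If $X\Delta\ne0$, then $\langle E,X\Delta\rangle\le Z\{J(\Delta),r(X\Delta)\}\|X\Delta\|_F$. Hence Lemma 1 provides $\lambda_1=C\lambda_0$ and $W'\ge0$, with $\mathbb EW'\lesssim D_r$, such that
$$2\langle E,X\Delta\rangle\le\|X\Delta\|_F^2/8+\lambda_1^2J(\Delta)+W'\quad\text{whenever }r(\Delta)\le2r.\tag{5}$$
Take $\Delta=\hat B-B$, so that $\|X\Delta\|_F^2\le2L(\hat B)+2L(B)$. In case (i), optimality and $\lambda\ge\lambda_1$ give
$$L(\hat B)\le L(B)+\|X\Delta\|_F^2/8+2\lambda^2J(B)+W',$$
which proves the assertion.

For (ii) we use Maurey's sampling argument, as in Oliveira (2016). Independently keep each nonzero row $\delta_j$ of $\Delta$ with probability $\pi_j=1\wedge(\rho\|\delta_j\|_2/\lambda_1)$, and divide it by $\pi_j$ if it is kept. The result $\Delta'$ has rank at most $2r$ and mean $\Delta$. Averaging over the sampling only,
$$\mathbb E\|X\Delta'\|_F^2\le\|X\Delta\|_F^2+\lambda_1\rho\|\Delta\|_{2,1},\qquad\lambda_1^2\,\mathbb EJ(\Delta')\le\lambda_1\rho\|\Delta\|_{2,1}.$$
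So (5) also holds with $2\lambda_1\rho\|\Delta\|_{2,1}$ in place of $\lambda_1^2J(\Delta)$. Let $\theta=\vartheta/(2+\vartheta)$ and choose $A$ so that $2\lambda_1\le\theta\lambda$. Optimality and (2) yield
$$\begin{aligned}L(\hat B)&\le L(B)+\|X\Delta\|_F^2/8+\lambda\rho\{(1+\theta)\|\Delta_{\mathcal J}\|_{2,1}-(1-\theta)\|\Delta_{\mathcal J^c}\|_{2,1}\}+W'\\&\le L(B)+\|X\Delta\|_F^2/4+2K^2\lambda^2J(B)+W'.\end{aligned}$$
Rearranging and taking expectations completes the proof. ∎

### A.2 Proof of Theorem 2

Fix $B$, and let $Q$ project onto the column space of $XB$. Every $B'$ gives an orthogonal decomposition
$$X(B'-B)=QX(B'-B)+(I-Q)XB'.$$
Applying Lemma 1 to the nonrandom design $(I-Q)X$, we obtain
$$2\langle E,X(B'-B)\rangle\le\|X(B'-B)\|_F^2/12+12\{\|QE\|_F^2+C_1P(B')+W\}.$$
Let $F(B')=\|Y-XB'\|_F^2+AP(B')$ with $A\ge12C_1$, and let $T=AP(B)+12\|QE\|_F^2+12W$. Then for all $B'$,
$$L(B')\le L(B)+F(B')-F(B)+\|X(B'-B)\|_F^2/12+T.\tag{6}$$
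Since $\mathbb E\|QE\|_F^2\lesssim m\,r(XB)\le P(B)$, we have $\mathbb ET\lesssim AP(B)+G$.

Put $a=\|X(\hat B-B)\|_F^2$ and $b=\|X(\tilde B-\hat B)\|_F^2$. By (6),
$$L(\hat B)\le L(B)+a/12+T.$$
As $a\le2L(\hat B)+2L(B)$, the first assertion follows.

Completing the square shows that $\tilde B$ minimizes $F(B')-\|X(B'-\hat B)\|_F^2/4$. Thus (6) gives
$$L(\tilde B)\le L(B)+(b-a)/4+(a+b)/6+T.$$
In the sum of the last two displays, $a$ cancels. Therefore
$$L\{(\hat B+\tilde B)/2\}=\tfrac12L(\hat B)+\tfrac12L(\tilde B)-b/4\le L(B)+T .\qquad∎$$

### A.3 Proof of Theorem 3

As in Comminges et al. (2021), the idea is to make sparse noise indistinguishable from signal. Each design below vanishes outside its first $q$ rows and has the first $q$ coordinate vectors among its columns. We take $\Lambda$ and $\Gamma$ to be identities.

*A general bound.* Choose integers $1\le t\le u$ and $u$ disjoint blocks of $h$ entries each. Under (N2) the blocks are single entries. Under (N1) each block lies in its own row. Activate the blocks independently with probability $t/(2u)$. Fill the active blocks of $E$ with independent signs times $\{c_0g(u/t)\}^{1/2}$, and set all other entries to zero. Condition (N2) holds with $c_0=1$, and (N1) holds with $c_0=1/k$ by Khintchine's inequality.

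Let $\mathcal G$ be the set of outcomes with at most $t$ active blocks. Suppose that each matrix in $\mathcal G$ equals $XB$ for some $B$ with $J(B)\le J$ and $r(B)\le r$. Let $\Theta$ be an independent copy of $E$, and let $\mathcal R$ be the maximal risk of $\hat M$. By exchangeability and sign symmetry,
$$\begin{aligned}\mathbb P(\mathcal G)\,\mathcal R&\ge\mathbb E\big[\|\hat M(\Theta+E)-\Theta\|_F^21_{\Theta,E\in\mathcal G}\big]\\&\ge\tfrac14\mathbb E\big[\|\Theta-E\|_F^21_{\Theta,E\in\mathcal G}\big]=\tfrac12\mathbb P(\mathcal G)\,\mathbb E\big[\|\Theta\|_F^21_{\Theta\in\mathcal G}\big].\end{aligned}$$
Given that one block is active, Markov's inequality shows that at most $t-1$ others are active with probability at least $1/2$. Hence
$$\mathcal R\ge c_0h\Psi(t,u)/8.\tag{7}$$
It suffices to obtain each term of the lower bounds separately.

*Independent entries.* Use the entries of an upper-left rectangle as blocks. The rectangles $r\times m$ and $d\times r$, with $t=u$, give $rm$ and $rd$. The rectangle $q\times m$ with $t=r$ gives $\Psi(r,qm)$, and $q\times r$ with $t=d$ gives $\Psi(d,qr)$.

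Write $s=s_r$. If $J\ge q$, then $\Psi(s,qr)\lesssim rd$. If $J<q$ and $s\le16J$, then $\Psi(s,qr)\lesssim\Psi(d,qr)$. So assume $J<q$ and $s>16J$, which implies $\log(ep/J)>16$. Put
$$J_0=\lceil J/2\rceil,\quad r_0=\lceil r/2\rceil,\quad w=\lfloor J_0/r_0\rfloor,\quad a=\lfloor s/(16J)\rfloor .$$
Partition the first $q$ rows into $w$ groups of size at most $2q/w\le8qr/J$. Let the columns of $X$ include every $\{0,\pm1\}$-vector that is supported in one group and has at most $a$ nonzero entries. Since $a\ge s/(32J)$, their number is at most
$$w(512eqr/s)^a\le J\exp\{8a\log(eqr/s)\}\le J(ep/J)^{1/2}\le p .$$

Use the rectangle $q\times r_0$ with $t=aJ_0$, so that $s/64\le t\le s/16$. The groups cut this rectangle into $wr_0\le J_0$ column segments. A segment with $j$ active entries is a combination of $\lceil j/a\rceil$ columns of $X$. A matrix in $\mathcal G$ therefore needs fewer than $J_0+t/a=2J_0$ columns, hence at most $J$, and its coefficient matrix has rank at most $r_0$. Now (7) gives $\mathcal R\gtrsim\Psi(s,qr)$.

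*Independent rows.* Use the rows of a rectangle as blocks. The rectangle $q\times m$ with $t=r$ gives $m\Psi(r,q)$, and $q\times r$ with $t=d$ gives $r\Psi(d,q)$. The preceding constructions for $\Psi(s_1,q)$ use a single column, so they also apply under (N1). ∎

## Appendix B. Proofs of Lemmas

We use the contraction principle for random signs, the entropy inequality $\mathbb E_\nu h\le\mathrm{KL}(\nu\|\mu)+\log\mathbb E_\mu e^h$, and four published results.

**(F1)** (Talagrand, 1995.) Let $F$ be a convex function of independent vectors of norm at most $b^{1/2}$, and let it be $1$-Lipschitz for the joint Euclidean norm. Then $\mathbb Ee^{t(F-\mathbb EF)}\le e^{Cbt^2}$ for all $t$.

**(F2)** (Bandeira et al., 2023, Corollary 2.2 and Lemma 2.5.) A centered Gaussian $d\times m$ matrix $S$ satisfies
$$(\mathbb E\|S\|_2)^2\lesssim\|\mathbb ESS^{\mathsf T}\|_2+\|\mathbb ES^{\mathsf T}S\|_2+\|\mathrm{Cov}(\mathrm{vec}\,S)\|_2\log^3(d+m).$$

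**(F3)** (Tropp, 2015, Theorem 5.1.1.) For independent positive semidefinite $d\times d$ matrices with $\|A_i\|_2\le b$, and for $\theta>0$,
$$\mathbb E\Big\|\sum A_i\Big\|_2\le\theta^{-1}\Big\{(e^\theta-1)\Big\|\sum\mathbb EA_i\Big\|_2+b\log d\Big\}.$$

**(F4)** (Einmahl and Li, 2008.) Let $S=\sum z_i$ be a sum of independent centered vectors with $\|\mathrm{Cov}(S)\|_2\le v$. For $\ell>1$ and $t>0$,
$$\mathbb P(\|S\|_2\ge2\mathbb E\|S\|_2+t)\le e^{-t^2/(3v)}+C_\ell\,t^{-2\ell}\sum\mathbb E\|z_i\|_2^{2\ell}.$$

Under (N2), (4) gives $\mathbb P(\xi_{il}^2>t)\lesssim x^{-1}\{g(x)/t\}^{1/\gamma}$ for $t\ge g(x)$. Integrating,
$$\mathbb E\,\xi_{il}^21_{\xi_{il}^2>t}\lesssim\{g(x)/x\}\{g(x)/t\}^\beta,\qquad x\ge1,\ t\ge g(x).\tag{8}$$

### B.1 Proof of Lemma 1

Let $\Pi'_{\mathcal J}$ be the projection associated with the design $\Lambda^{\mathsf T}X$. Then $\Pi_{\mathcal J}\Lambda=\Pi_{\mathcal J}\Lambda\Pi'_{\mathcal J}$, so $\|\Pi_{\mathcal J}E\|_{(r)}\le\|\Pi'_{\mathcal J}\Xi\|_{(r)}$. We may thus assume $E=\Xi$.

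It is enough to prove $\mathbb E\max_{J,r}(Z-CP^{1/2})_+^2\lesssim G$. This maximum is convex in $\Xi$. By symmetrization, we may assume that the independent blocks of $\Xi$, meaning its rows under (N1) and its entries under (N2), are symmetric. Two lemmas then control a fixed pair $(J,r)$.

**Lemma 2.** *Under (N2) with symmetric entries, $\mathbb EZ(J,r)\lesssim P(J,r)^{1/2}$.*

**Lemma 3.** *Assume (N1) with symmetric rows. Let $f$ be a seminorm with $f(z)\le\|\Pi_Xz\|_2$. Let $V=V(\Xi)$ be an $m\times r$ matrix with orthonormal columns, and let $w\sim\mathcal N(0,I_r/r)$ be independent of $\Xi$. Then*
$$\mathbb Ef(\Xi Vw)\lesssim\sup_{\|v\|_2=1}\mathbb Ef(\Xi v)+\{m(q/r)^\gamma\}^{1/2}.$$

Under (N1), take $f(z)=\max_{|\mathcal J|=J}\|\Pi_{\mathcal J}z\|_2$. Choose $\mathcal J$ and $V$ with $\|\Pi_{\mathcal J}\Xi V\|_F=Z(J,r)$. Then $\mathbb E_wf(\Xi Vw)\ge\{2/(\pi r)\}^{1/2}Z(J,r)$. For a fixed unit vector $v$, the vector $\Xi v$ satisfies (N2) with $m=1$. Lemma 2 and $s_1\ge d$ give $\mathbb Ef(\Xi v)\lesssim\Psi(s_1,q)^{1/2}$. Consequently, under either condition,
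$$\mathbb EZ(J,r)\le C_2P(J,r)^{1/2}.\tag{9}$$

For $j\ge0$, let $I_j$ be the set of admissible pairs with $P(J,r)\le2^jG$. Since $P(J,r)\gtrsim r^{1-\gamma}G$ and $Z$ increases with $J$, the maximum of $Z$ over $I_j$ is a maximum over at most $C2^{j/(1-\gamma)}$ fixed pairs.

Write $\Xi=\Xi'+\Xi''$, where $\Xi'$ keeps the blocks of squared norm at most $2^{j/2}G$. We have
$$\mathbb E\|\Pi_X\Xi''\|_F^2\lesssim2^{-j\beta/2}G.$$
This follows from (8) with $x=qm$ under (N2), and from $\mathbb E\|\xi_i\|_2^k\le m^{k/2}$ under (N1). By contraction, (9) also holds for $\Xi'$. Applying (F1) to $\Xi'$ gives
$$\mathbb E\max_{I_j}\{Z-(C_2+1)(2^jG)^{1/2}\}_+^2\lesssim G\big\{2^{j/(1-\gamma)+j/2}e^{-c2^{j/2}}+2^{-j\beta/2}\big\}.$$
The right-hand sides sum to at most $CG$. Every admissible pair lies in some $I_j$ with $2^jG\lesssim P(J,r)$, which completes the proof. ∎

### B.2 Proof of Lemma 2

Convex concentration for sub-Gaussian variables is not dimension-free (Huang and Tikhomirov, 2023). The next lemma avoids this difficulty by centering at a mean under a tilted law.

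**Lemma 4.** *Let $\zeta_i$ be independent, bounded and symmetric, with laws $\mu_i$ and $\mathbb Ee^{\zeta_i^2/\tau^2}\le2$. Let $\tilde\zeta_i$ be independent, with laws proportional to $e^{z^2/\tau^2}\mu_i(dz)$. For every seminorm $f\le\|\cdot\|_2$ and $t\ge0$,*
$$\mathbb P\{f(\zeta)>4e\,\mathbb Ef(\tilde\zeta)+4\tau t^{1/2}\}\le e^{-t}.$$

The mean is controlled by the following lemma. For related spectral norm bounds, see Vershynin (2011) and Tikhomirov (2018).

**Lemma 5.** *Fix $0<\eta\le1$, $\ell>1$ and $C_0\ge1$. Let $F\in\mathbb R^{N\times m}$ have independent symmetric entries with*
$$\mathbb E|F_{il}|^{2+2\eta}\le C_0,\qquad\mathbb EF_{il}^2\le v,\qquad\mathbb E|F_{il}|^{2\ell}\le\mu.$$
*If $\Pi$ is an orthogonal projection of rank at most $d$ and $R\ge m+dv$, then*
$$(\mathbb E\|\Pi F\|_{(r)})^2\le C(\eta,\ell,C_0)\,(rR+dm\mu R^{1-\ell}).$$

*Choice of a truncation level.* Write $P=P(J,r)$, $R=P/r$, $s=s_r$ and $x_0=(qr/s)\wedge q$. Then
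$$R\ge m+g(qm/r),\qquad R\ge qg(x_0)/x_0\ge g(x_0).$$
If $H<qr$, let $\mathcal F=\{\Pi_{\mathcal J}:|\mathcal J|=J\}$. Otherwise let $\mathcal F=\{\Pi_X\}$, noting that then $q=s/r\le R$. In both cases $Z\le\max_{\Pi\in\mathcal F}\|\Pi\Xi\|_{(r)}$, all ranks in $\mathcal F$ are at most $R$, and $\log|\mathcal F|\le H\wedge qr$.

Call the case *exceptional* if $g$ is logarithmic and $R<m^{1/2}g(x_0)$. Set $x=qm$ in this case and $x=x_0$ otherwise. In the exceptional case $m<g(x_0)^2$ and $q<x_0g(x_0)$, so $\log(ex)\lesssim\log(ex_0)$. By (4), the quantity $\tau^2=C_3g(x)/\log(ex)$ therefore always satisfies
$$\tau^2(H\wedge qr)\lesssim\Psi(s,qr)\le P.\tag{10}$$
Write $\Xi=S+T$, where $S$ keeps the entries with $\xi_{il}^2\le g(x)$. Below, Lemma 5 is applied with a constant multiple of $R$ and with $\eta=(1-\gamma)/2$. We take $\ell=1+1/\gamma$ for polynomial $g$ and $\ell=3$ for logarithmic $g$.

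*Small entries.* Let $U=g^{-1}(\xi_{il}^2\vee1)$, so that $\mathbb P(U>y)\le1/y$. Put $\varepsilon=(1-\gamma)/4$. For large $C_3$, (4) gives $e^{S_{il}^2/\tau^2}\le(eU)^\varepsilon$, whose mean is at most $2$. The tilted entries satisfy
$$\mathbb E|\tilde S_{il}|^{2+2\eta}\le\mathbb E\,g(U)^{1+\eta}(eU)^\varepsilon\lesssim1.$$
The same bound holds for $\xi_{il}$.

For polynomial $g$, $\mathbb E|\tilde S_{il}|^{2\ell}\lesssim g(x)^{1/\gamma}\le q$. The last term in Lemma 5 is then at most $CRmqR^{-1/\gamma}\le CrR$. For logarithmic $g$, $\mathbb E\tilde S_{il}^6\lesssim1$, and that term is bounded. Thus $\mathbb E\|\Pi\tilde S\|_{(r)}\lesssim P^{1/2}$ for every $\Pi\in\mathcal F$. Lemma 4, a union bound and (10) give
$$\mathbb E\max_{\Pi\in\mathcal F}\|\Pi S\|_{(r)}\lesssim P^{1/2}.$$

*Large entries.* It remains to show $\mathbb E\|\Pi_XT\|_{(r)}\lesssim P^{1/2}$. By (8), the entries of $T$ have variance at most $v=Cg(x)/x$. In the exceptional case this already gives $\mathbb E\|\Pi_XT\|_F^2\lesssim g(qm)\lesssim P$. Otherwise $qv\lesssim R$, so Lemma 5 applies with $d=q$.

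For logarithmic $g$, we may take $\mu\lesssim g(x)^3/x$. Then
$$qm\mu R^{-2}\lesssim\{qg(x)/x\}\{mg(x)^2/R^2\}\le R.$$

For polynomial $g$, the entries with $\xi_{il}^2>R$ contribute at most $CqmR^{1-1/\gamma}\le CrR$ to the expected squared Frobenius norm after projection. For the remaining entries we may take
$$\mu=\int_0^R\ell t^{\ell-1}t^{-1/\gamma}\,dt=\ell R,$$
and then $qm\mu R^{1-\ell}\le\ell rR$. ∎

### B.3 Proof of Lemma 3

We combine Gaussian smoothing of directions (Catoni and Giulini, 2017) with mutual information bounds (Russo and Zou, 2016; Xu and Raginsky, 2017). These are used at several scales, as in Asadi et al. (2018), with a different clipping level at each scale.

Put $R=m(q/r)^\gamma$, so that $qm^{1/\gamma}R^{1-1/\gamma}=rR$. Let $\Xi''$ keep the rows with $\|\xi_i\|_2^2>R$. Then
$$\mathbb Ef(\Xi''Vw)^2\le\mathbb E\|\Pi_X\Xi''\|_F^2/r\le R.$$
Setting these rows to zero preserves (N1) and, by contraction, does not increase $\mathbb Ef(\Xi v)$. We may therefore assume $\|\xi_i\|_2^2\le R$. Conditioning and mutual information below refer to the original matrix, on which $V$ depends.

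*A decomposition across scales.* For $j\ge0$ define
$$\sigma_j^2=2^j/m,\qquad t_j=r\sigma_j^2,\qquad b_j=\sigma_j^2Rt_j^\gamma,\qquad\epsilon_j=t_j^\gamma(1\wedge t_j^{-1}).$$
Since $0<\gamma<1$, we have $\sum_j\epsilon_j^{1/2}\lesssim1$. With independent $z_j\sim\mathcal N(0,I_m)$, set
$$v_0=Vw+\sigma_0z_0,\qquad v_{j+1}=v_j+\sigma_jz_{j+1}.$$
Given $\Xi$, the law of $v_j$ is $\mathcal N(0,VV^{\mathsf T}/r+\sigma_j^2I)$. Its divergence from $\mathcal N(0,\sigma_j^2I)$ bounds the mutual information:
$$I(\Xi;v_j)\le\tfrac r2\{t_j^{-1}-\log(1+t_j^{-1})\},\qquad\text{so}\qquad b_jI(\Xi;v_j)\le R\epsilon_j.\tag{11}$$

Let $\phi_j$ clip a real number to $[-b_j^{1/2},b_j^{1/2}]$, and let $\psi_j(y)=y-\phi_j(y)$. With $z\sim\mathcal N(0,I_m)$, define
$$\begin{aligned}a_j(\xi,u)&=\mathbb E_z\phi_{j+1}(\langle\xi,u+\sigma_jz\rangle)-\phi_j(\langle\xi,u\rangle)\\&=\psi_j(\langle\xi,u\rangle)-\mathbb E_z\psi_{j+1}(\langle\xi,u+\sigma_jz\rangle).\end{aligned}$$
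This function is odd in $\xi$ and bounded in absolute value by $Cb_j^{1/2}$.

Let $\mathbb E'$ average over the $z_j$ only. Because $b_j/\sigma_j^2$ grows as a power of $\sigma_j$, Gaussian tails give $\mathbb E'\psi_j(\langle\xi,v_j\rangle)\to0$. Applying the functions row by row, we obtain the telescoping identity
$$\Xi Vw=\mathbb E'\phi_0(\Xi v_0)+\sum_{j\ge0}\mathbb E'a_j(\Xi,v_j).\tag{12}$$

*Decoupling.* Let $\Xi^\circ$ be a copy of $\Xi$ independent of everything else. For fixed $u$, (F1) applies to $f\{a_j(\Xi,u)\}$. Use the entropy inequality for the law of $\Xi$ given $v_j=u$, and average over $u$. By (11),
$$\mathbb Ef\{a_j(\Xi,v_j)\}\le\mathbb Ef\{a_j(\Xi^\circ,v_j)\}+C(R\epsilon_j)^{1/2}.\tag{13}$$
The same argument, followed by contraction and $\mathbb E\|v_0\|_2^2=2$, gives
$$\mathbb Ef\{\phi_0(\Xi v_0)\}\le2^{1/2}\sup_{\|v\|_2=1}\mathbb Ef(\Xi v)+CR^{1/2}.\tag{14}$$

*The decoupled terms.* The variable $\langle\xi_i^\circ,v_j\rangle$ has the law of $\omega\chi$, where $\chi$ is standard normal and independent of
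$$\omega^2=\|V^{\mathsf T}\xi_i^\circ\|_2^2/r+\sigma_j^2\|\xi_i^\circ\|_2^2.$$
Minkowski's inequality gives $\mathbb E\omega^k\le(2m\sigma_j^2)^{1/\gamma}$. If $t_j\ge1$, then also $\omega^2\le2\sigma_j^2R$, so $\omega^2\chi^2>b_j$ forces $\chi^2>t_j^\gamma/2$. Hence
$$\begin{aligned}q\,\mathbb E\psi_j(\langle\xi_i^\circ,v_j\rangle)^2&\le qb_j^{1-1/\gamma}\,\mathbb E\big[|\omega\chi|^k1_{\omega^2\chi^2>b_j}\big]\\&\lesssim qb_j^{1-1/\gamma}(m\sigma_j^2)^{1/\gamma}(1\wedge t_j^{-1})=R\epsilon_j .\end{aligned}$$
Given $v_j$, the coordinates of $a_j(\Xi^\circ,v_j)$ are independent and centered. The second expression for $a_j$ therefore yields
$$\mathbb Ef\{a_j(\Xi^\circ,v_j)\}^2\le q\max_i\mathbb Ea_j(\xi_i^\circ,v_j)^2\lesssim R(\epsilon_j+\epsilon_{j+1}).$$
Combining this with (12)–(14) and summing over $j$ proves the lemma. ∎

### B.4 Proof of Lemma 4

We follow the conditioning method of Marton (1996). Let $z$ have the law of $\zeta$ conditioned on an event $\mathcal A$ of positive probability. Let $\mathbb E_i$ denote expectation given $z_1,\dots,z_{i-1}$, and let $\varphi_i$ be the corresponding density of $z_i$ with respect to $\mu_i$. Put
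$$h_i=\int(\varphi_i\log\varphi_i-\varphi_i+1)\,d\mu_i.$$
The integrand is nonnegative, and the chain rule gives $\sum_i\mathbb Eh_i=\log\{1/\mathbb P(\mathcal A)\}$.

Define
$$b_i=z_i1\{\log\varphi_i(z_i)>1+z_i^2/\tau^2\},\qquad a_i=z_i-b_i,\qquad c_i=\mathbb E_ia_i.$$
Then $\mathbb E_ib_i^2\le\tau^2h_i$. From $\mathbb E\zeta_i^{2j}\le j!\,\tau^{2j}$ and symmetry we get $\mathbb Ee^{t\zeta_i}\le e^{t^2\tau^2/2}$. The entropy inequality then gives $(\mathbb E_iz_i)^2\le2\tau^2h_i$. It follows that
$$\mathbb E\|b+c\|_2\le4\tau\log^{1/2}\{1/\mathbb P(\mathcal A)\}.$$

Away from zero, the conditional law of $a_i$ is at most $2e$ times the law of $\tilde\zeta_i$. For a convex function $\psi$, let $\psi_0(y)=\{\psi(y)+\psi(-y)\}/2-\psi(0)$. This function is even, convex, nonnegative and zero at the origin. With $a_i'$ a conditionally independent copy of $a_i$,
$$\begin{aligned}\mathbb E_i\psi(a_i-c_i)&\le\mathbb E_i\psi(a_i-a_i')\le\psi(0)+\mathbb E_i\psi_0(2a_i)\\&\le\psi(0)+2e\,\mathbb E\psi_0(2\tilde\zeta_i)\le\mathbb E\psi(4e\tilde\zeta_i).\end{aligned}$$
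Replacing the coordinates one at a time, from last to first, gives $\mathbb Ef(a-c)\le4e\,\mathbb Ef(\tilde\zeta)$. Thus
$$\mathbb E\{f(\zeta)\mid\mathcal A\}\le4e\,\mathbb Ef(\tilde\zeta)+4\tau\log^{1/2}\{1/\mathbb P(\mathcal A)\}.$$
Taking $\mathcal A$ to be the event in the statement finishes the proof. ∎

### B.5 Proof of Lemma 5

We may assume $v\le C_0$ and $\Pi=UU^{\mathsf T}$, where $U$ has $d$ orthonormal columns. Its rows satisfy $\sum u_iu_i^{\mathsf T}=I_d$ and $\|u_i\|_2\le1$. If $v\ge d^{-1/3}$, let $F'$ keep the entries with $F_{il}^2\le d^{1/3}$. Otherwise let $F'=0$. In either case the entries of $F''=F-F'$ have variance at most $v\wedge C_0d^{-\eta/3}$.

Suppose $v\ge d^{-1/3}$. By symmetry and Jensen's inequality, $\mathbb E\|U^{\mathsf T}F'\|_2\lesssim\mathbb E\|S\|_2$, where
$$S=\sum_{i,l}\chi_{il}F'_{il}u_ie_l^{\mathsf T},$$
the $\chi_{il}$ are independent standard normals, and the $e_l$ are coordinate vectors. Given $F'$, the covariance of $\mathrm{vec}\,S$ has norm at most $d^{1/3}$. The other two matrices in (F2) are
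$$\sum_{i,l}(F'_{il})^2u_iu_i^{\mathsf T}\qquad\text{and}\qquad\sum_{i,l}(F'_{il})^2\|u_i\|_2^2e_le_l^{\mathsf T}.$$
Their summands have norm at most $d^{1/3}$, and their means have norms at most $mv$ and $dv$. Thus (F2) and (F3) give
$$(\mathbb E\|U^{\mathsf T}F'\|_2)^2\lesssim(m+d)v+d^{1/3}\log^3(m+d)\lesssim m+dv+d^{2/3}\lesssim R.$$

The columns $w_l$ of $U^{\mathsf T}F''$ are independent, and $\|\sum_l\mathbb Ew_lw_l^{\mathsf T}\|_2\le C_0md^{-\eta/3}$. Applying (F3) with $\theta=1+(\eta/3)\log d$ gives
$$\mathbb E\Big\|\sum_lw_lw_l^{\mathsf T}1_{\|w_l\|_2^2\le16R}\Big\|_2\lesssim m+R\lesssim R.$$

Finally, $\mathbb E\|w_l\|_2\le R^{1/2}$ and $\sum_i\mathbb E\|u_iF''_{il}\|_2^{2\ell}\le d\mu$. For $t\ge4R^{1/2}$, (F4) gives
$$\mathbb P(\|w_l\|_2>t)\le e^{-t^2/(12v)}+Cd\mu t^{-2\ell}.$$
Integrating,
$$\sum_l\mathbb E\|w_l\|_2^21_{\|w_l\|_2^2>16R}\lesssim mv+dm\mu R^{1-\ell}.$$
Bound $\|\cdot\|_{(r)}$ by $r^{1/2}\|\cdot\|_2$ for the first two parts and by $\|\cdot\|_F$ for the last. ∎
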